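\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{A Weyl law for discontinuous multivariate U-statistic kernels and its exact regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $d\ge2$. We study real symmetric, bounded, compactly supported kernels of bounded variation on $\R^d\times\R^d$ whose jump set is covered, up to a null set, by countably many $C^{1,1}$ hypersurfaces. The numbers of eigenvalues above $\lambda$ and below $-\lambda$, multiplied by $\lambda^{2d/(d+1)}$, are shown to converge as $\lambda\to0$. The limits are expressed through a weighted graph on phase space. They are positive exactly when the rotational curvature of the jump set is not almost everywhere zero. The law fails if $C^{1,1}$ is replaced by $C^{1,\omega}$, for any modulus with $\omega(r)/r\to\infty$ as $r\to0$. For the kernel that compares $\|X-Y\|$ with $\|X+Y\|$, with any norm and any even density bounded by $C(1+|x|)^{-d}$, the limit is an explicit integral against the affine surface area measure of the unit ball.
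\end{abstract}

{\small\textbf{keywords:} degenerate U-statistics, symmetry tests, eigenvalue asymptotics, bounded variation, rotational curvature, affine surface area}

\section{Introduction}

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\R^d$, and suppose that we wish to test the hypothesis $H_0$ that $f$ is even. For $d=1$, Bo\v zin, Milo\v sevi\'c, Nikitin and Obradovi\'c \cite{BMNO} proposed to compare the U-empirical d.f.'s of $|X-Y|$ and $|X+Y|$. With a norm in place of the absolute value, the difference of these d.f.'s at $t>0$ is the U-statistic $K_n^*(t)$ with kernel
\begin{equation}\label{xi}
\Xi_t(x,y)={\rm I}\{\|x-y\|<t\}-{\rm I}\{\|x+y\|<t\}.
\end{equation}
This kernel is degenerate under $H_0$. Hence both the limit law and the local efficiency of the statistic are governed by the spectrum of an integral operator with a discontinuous kernel. In \cite{BMNO} this spectrum was reached for the uniform law on an interval, by cutting the kernel into triangles. Other laws were treated numerically. The same difficulty arises whenever a characterization by equidistribution leads to a degenerate kernel made of indicators.

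The classical eigenvalue asymptotics of Widom \cite{Widom} and of Birman and Solomyak \cite{BS70} concern kernels that are singular on the diagonal; see \cite{RT} for recent developments. For jumps elsewhere, the methods of \cite{BS77} give upper bounds. Asymptotics are known for special structures, such as Hankel operators on the half-line \cite{GLP,PY}. For convolution with a smooth, positively curved convex body on a torus, they can be read from the formula of Herz \cite{Herz}.

A smooth jump across a smooth hypersurface with non-vanishing rotational curvature \cite{PS} defines a Fourier integral operator. The closest results known to us belong to this setting: the spectral asymptotics of Laptev \cite{Laptev} for a class of such operators, and the local Weyl law of Jakobson, Safarov and Strohmaier \cite[Theorem 6.2]{JSS}. For a general norm, the kernel \eqref{xi} has neither the smoothness nor the curvature that this calculus requires.

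Our purpose is to find the eigenvalue asymptotics of discontinuous kernels for $d\ge2$, and to decide how much regularity they need. For bounded, compactly supported kernels of bounded variation we prove a Weyl law with exponent
$$p=\frac{2d}{d+1},$$
provided that the jump set lies, up to a null set, on countably many $C^{1,1}$ hypersurfaces (Theorem \ref{main}). These may cross, touch and accumulate, and their curvature may vanish on an arbitrary set. No modulus of continuity weaker than Lipschitz suffices for their normals (Theorem \ref{sharp}). The constant in the law is not local, because distant parts of the jump set interact through a graph. This graph plays the part of the triangular decomposition of \cite{BMNO}.

The proof tests the operator on wave packets, an idea of C\'ordoba and Fefferman \cite{CF}. The passage from local to spectral convergence is modelled on the theory of random graphs \cite{AL,BL}. The step that replaces the symbolic calculus is an energy identity, which turns weak convergence on wave packets into strong convergence. It also shows that the flat part of the jump set is invisible from almost every point of phase space.

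Section 2 introduces the kernels and their graphs. Section 3 contains the Weyl law. In Section 4 we evaluate the constant for \eqref{xi} and apply it to the approximate Bahadur efficiency. The counterexample is constructed in the Appendix.

\section{Kernels and their graphs}

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $\HH$ is the $(2d-1)$-dimensional Hausdorff measure on $\R^{2d}$. For a compact operator $T$, let $N(\lambda,T)$ be the number of its singular values exceeding $\lambda$. If $T$ is self-adjoint, let $N_\pm(\lambda,T)$ be the number of eigenvalues of $\pm T$ exceeding $\lambda$. We identify kernels with their operators, and use the standard inequalities
\begin{equation}\label{weyl}
\begin{aligned}
N_\pm(\lambda+\lambda',T+T')&\le N_\pm(\lambda,T)+N(\lambda',T'),\\
N(\lambda,T)&\le \operatorname{rank}T'+\lambda^{-2}\|T-T'\|_{HS}^2 .
\end{aligned}
\end{equation}
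The first also holds with $N$ in place of $N_\pm$.

\subsection{Admissible kernels}

Let $K\in BV(\R^{2d})$ be real, bounded and compactly supported. Denote by $J$ its jump set, by $\nu=(\nu_x,\nu_y)$ a unit normal to $J$, and by $[K]$ the jump in the direction $\nu$. Then $\int_J|[K]|\,d\HH<\infty$. We need two facts.

First, if $\Sigma$ is a $C^1$ hypersurface, then at $\HH$-almost every $X\in J\cap\Sigma$
\begin{equation}\label{density}
\big|DK-[K](X)\,\nu(X)\,\HH|_\Sigma\big|\,(B_r(X))=o(r^{2d-1}),\qquad r\to0 .
\end{equation}
This combines the structure theorem \cite[Theorem 3.78]{AFP}, Lebesgue's theorem on $\Sigma$, and the density theorem \cite[(2.41)]{AFP} for the part of $|DK|$ outside $\Sigma$.

Second, for $a\in\R^{2d}$ and a bounded continuous $c$,
\begin{equation}\label{cov}
\lim_{h\downarrow0}\frac1h\int c(X)\,|K(X+ha)-K(X)|^2dX=\int_J c\,[K]^2\,|\nu\cdot a|\,d\HH ,
\end{equation}
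cf.\ \cite{Pol}. Indeed, for a function on the line with derivative $\mu$, Fubini's theorem and dominated convergence give
$$h^{-1}\int c(s)\,\mu((s,s+h])^2ds\to\sum_sc(s)\,\mu(\{s\})^2 .$$
For a slice of $K$, the left side is bounded by $2\|c\|_\infty\|K\|_\infty|\mu|(\R)$. We may therefore integrate over the lines parallel to $a$, and the slicing theorem \cite[Theorem 3.108]{AFP} gives \eqref{cov}.

We call $K$ {\it admissible} if, in addition, $K(x,y)=K(y,x)$ and $J$ is covered, up to an $\HH$-null set, by countably many $C^2$ hypersurfaces. Using $C^{1,1}$ hypersurfaces gives the same class \cite[3.1.15]{Fed}. Boundaries of convex bodies \cite{Alb} and of semialgebraic sets have such covers.

Symmetry of $K$ is only a convenience. A non-symmetric kernel $L$ on $(0,1)^d\times(0,1)^d$ can be symmetrized by moving its second variable to a disjoint cube and adding the transpose. The result has $N_\pm(\lambda)=N(\lambda,L)$.

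Let $\{\psi=0\}$, with $\nabla\psi\ne0$, be a hypersurface of the cover through $X\in J$. Put
$$
\operatorname{rot}\psi=\det\begin{pmatrix}0&\psi_y^{T}\\ \psi_x&\psi_{xy}\end{pmatrix},\qquad
\varrho(X)=\frac{|\operatorname{rot}\psi(X)|}{|\nabla\psi(X)|^{d+1}},\qquad J_*=\{X\in J:\varrho(X)>0\}.
$$
The function $\varrho$ is the {\it rotational curvature}. Two $C^2$ hypersurfaces agree to second order at $\HH$-almost every common point, so the choice of the cover matters only on a null set. We remove a null set from $J$ so that $J$ is symmetric, misses the diagonal, and has at every point well defined second order data satisfying \eqref{density}.

\subsection{The graph of a kernel}

Let $K$ be admissible, with support in $\Omega\times\Omega$ for an open cube $\Omega$. The set of vertices is $Z=\Omega\times(\R^d\setminus\{0\})$, with Lebesgue measure. We join $z=(x,\xi)$ and $w=(y,\eta)$, and write $z\sim w$, if
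$$X=(x,y)\in J_*\quad\text{and}\quad \zeta:=(\xi,-\eta)=\theta\,\nu(X)\ \text{ for some }\theta\ne0 .$$
Given such an edge, normalize $\psi$ by $\nabla\psi(X)=\zeta$. Let $q(Y)=\frac12\psi''(X)Y\cdot Y$ and $j=[K](X)\operatorname{sign}\theta$. Define $M_{zw}$ as the operator on $L^2(\R^d)$ with the distributional kernel
\begin{equation}\label{M}
-ij\,\delta(\zeta\cdot Y)\,e^{iq(Y)},\qquad Y=(u,v)\in\R^d\times\R^d .
\end{equation}
Set $M_{zw}=0$ if $z\not\sim w$. The reversed edge corresponds to the function $(y,x)\mapsto-\psi(x,y)$, so $M_{wz}=M_{zw}^*$.

\begin{lemma}\label{graph}
{\rm(i)} For every Borel function $G\ge0$ on the edges,
\begin{equation}\label{area}
\int_Z\sum_{z\sim w}G(z,w)\,dw=\int_{J_*}\int_\R G\,\varrho\,|\theta|^{d-1}d\theta\,d\HH .
\end{equation}
The image of $(J\setminus J_*)\times\R$ under $(X,\theta)\mapsto(y,-\theta\nu_y)$ is a null set. The components that meet a given null set form a null set. For every Borel $G\ge0$ on pairs of vertices from a common component,
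\begin{equation}\label{mtp}
\int_Z\sum_zG(z,w)\,dw=\int_Z\sum_wG(z,w)\,dz .
\end{equation}

{\rm(ii)} On every edge, $M_{zw}$ is a multiple of a unitary operator, and
\begin{equation}\label{norm}
\|M_{zw}\|^2=\frac{(2\pi)^{d-1}[K]^2}{|\operatorname{rot}\psi|}=\frac{(2\pi)^{d-1}[K]^2}{\varrho\,|\theta|^{d+1}} .
\end{equation}

{\rm(iii)} On the component of almost every vertex there are unitary operators $V_z$ and a Hermitian scalar matrix $A$, with zero diagonal, such that $M_{zw}=A(z,w)V_zV_w^*$.
\end{lemma}
\textbf{Proof.} (i) The $C^1$ map $(x,y,s)\mapsto(\psi,y,-s\psi_y)$ has Jacobian $|s|^{d-1}|\operatorname{rot}\psi|$. Put $\theta=s|\nabla\psi|$ and restrict the map to $\{\psi=0\}$. It follows that $(X,\theta)\mapsto w$ has Jacobian $\varrho|\theta|^{d-1}$ with respect to $d\HH\,d\theta$. The area formula gives the first two assertions.

The map $(X,\theta)\mapsto z$ has the same Jacobian. By the inverse function theorem, the edge set is a countable disjoint union of {\it pieces} $\{(\tau_i(w),w):w\in E_i\}$. Here $E_i$ is a Borel set and $\tau_i$ is a measure preserving $C^1$ diffeomorphism between open sets. The pairs from a common component can then be partitioned into countably many graphs of restrictions of compositions of the $\tau_i$. This gives the other two assertions.

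(ii) Rotate $u$ and $v$ separately so that $\xi$ and $\eta$ point along the first axes, and write $u=(u_1,u')$, $v=(v_1,v')$. On the hyperplane $|\xi|u_1=|\eta|v_1$ we have $q=q_1(u)+u'\cdot Cv'+q_2(v)$, where $C=\psi_{x'y'}$. Moreover, $|\operatorname{rot}\psi|=|\xi||\eta||\det C|$. Up to multiplications by unimodular functions, $M_{zw}/j$ is the tensor product of the kernels $\delta(|\xi|u_1-|\eta|v_1)$ and $e^{iu'\cdot Cv'}$. These are multiples of unitary operators, with squared norms $1/(|\xi||\eta|)$ and $(2\pi)^{d-1}/|\det C|$.

(iii) Let $S(a,b)g(Y)=e^{ib\cdot(Y-a/2)}g(Y-a)$. Substitution shows that \eqref{M} is invariant under $S(a,b)$ if $\zeta\cdot a=0$ and $b\in\psi''(X)a+\R\zeta$. These pairs $(a,b)$ form the tangent space to the conormal bundle of $\{\psi=0\}$ at $(X,\zeta)$. For $a=(a_1,a_2)$ and $b=(b_1,b_2)$, the invariance reads $S(a_1,b_1)M_{zw}=M_{zw}S(a_2,-b_2)$. Thus, if $z=\tau_i(w)$,
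$$M_{zw}\,S(\dot w)=S(\tau_i'(w)\dot w)\,M_{zw},\qquad \dot w\in\R^{2d}.$$

A closed walk from $w$ makes $w$ a fixed point of one of the countably many compositions of the $\tau_i$. At almost every fixed point of a $C^1$ map, its derivative is the identity. So, for almost every $w$, the product of the operators $M$ along any closed walk from $w$ commutes with all $S(\dot w)$. It is therefore a scalar.

Take a spanning tree of the component, rooted at $w$. Let $V_z$ be the normalized product along the path from $w$ to $z$. Then every $V_z^*M_{zz'}V_{z'}$ is a scalar. There are no loops, since $J$ misses the diagonal. \qed

The matrix $A$ is unique up to conjugation by a diagonal unitary matrix. Put $e(w)=\sum_z|A(z,w)|^2$. By \eqref{area} and \eqref{norm}, for $b\ge0$,
\begin{equation}\label{e}
\int_Z b\,e\,dw=(2\pi)^{d-1}\int_{J_*}\int_\R b(y,-\theta\nu_y)\,[K]^2\,\frac{d\theta}{\theta^2}\,d\HH .
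\end{equation}
In particular, $\int_{|\eta|>r}e\,dw\le C/r$. So, on almost every component, $A$ is a symmetric operator in $\ell^2$ defined on the finitely supported vectors. The next argument adapts a standard one from non-commutative integration \cite{Nelson}.

\begin{lemma}\label{sa}
On the component of almost every vertex, $A$ is essentially self-adjoint.
\end{lemma}
\textbf{Proof.} For a family $Y$ of matrices on the components, put $\tn Y^2=\int\sum_z|Y(z,w)|^2dw$. The matrices below are obtained from $A$ by algebraic operations and limits. The moduli of their entries are therefore measurable, and they do not depend on the choice of the $V_z$. By \eqref{mtp}, $\tn Y$ can be computed by rows as well as by columns. Hence multiplication by contractions, on either side, does not increase it.

Let $P$ be the projection onto $\ker(A^*-i)$, and let $E$ be multiplication by ${\rm I}\{|\xi|\le r\}$. Let $A_m$ keep only those entries of modulus at most $m$ for which both $(z,w)$ and $(w,z)$ lie in the first $m$ pieces. Then $A_m$ is bounded and Hermitian. The matrix $Y_m=(1-E)(A-A_m)$ satisfies $\tn{Y_m}\to0$, by dominated convergence.

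Put $G=(A_m-i)^{-1}$. If $g\in\operatorname{ran}P$, then $(1-E)(A_m-i)g=-Y_mg$, whence
$$g=GE(A_m-i)g-GY_mg .$$
Let $\Pi$ be the projection onto the range of $GE$. Then $(1-\Pi)P=-(1-\Pi)GY_mP$. Also $\Pi=OEO^*$, where $O$ is the partial isometry in the polar decomposition of $GE$. Consequently,
$$\tn P\le\tn{\Pi P}+\tn{(1-\Pi)P}\le\tn E+\tn{Y_m}.$$
Since $\tn E^2=Cr^d$, we may let $m\to\infty$ and then $r\to0$ to get $P=0$ almost everywhere. The same argument applies to $-i$. \qed

Let $\sigma_z$ be the spectral measure of the closure of $A$ at the basis vector $\delta_z$. It is a probability measure with mean zero and variance $e(z)$.

Multiplying all frequencies in a component by $r>0$ replaces $\psi$ by $r\psi$. After the unitary dilation $Y\mapsto\sqrt r\,Y$, this multiplies \eqref{M} by $r^{-(d+1)/2}$. Hence
\begin{equation}\label{hom}
\sigma_{(x,r\xi)}\ \text{ is the image of }\ \sigma_{(x,\xi)}\ \text{ under }\ s\mapsto r^{-(d+1)/2}s .
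\end{equation}

\section{Asymptotics of the eigenvalues}

\begin{theorem}\label{main}
Let $d\ge2$ and let $K$ be admissible. Then
\begin{equation}\label{law}
\lim_{\lambda\downarrow0}\lambda^{p}N_\pm(\lambda,K)=c_\pm(K):=\frac1{d(2\pi)^d}\int_{\Omega\times S^{d-1}}\int_\R \max(\pm s,0)^p\,d\sigma_z(s)\,dz .
\end{equation}
If $\HH(J_*)>0$, both limits are positive. Otherwise both are zero. Moreover,
\begin{equation}\label{bound}
c_+(K)+c_-(K)\le\frac2{d(2\pi)^p}\int_J|[K]|^p\,\varrho^{1/(d+1)}\,d\HH ,
\end{equation}
with equality if almost every vertex has at most one neighbour. The limits $c_\pm(K)$ are always finite.
\end{theorem}

The proof follows three lemmas on wave packets.

\subsection{Wave packets}

Let $\eps>0$, $h=\eps^2$, and let $T_\eps$ be the operator with kernel $\eps^{-d-1}K$. For $z=(x,\xi)$, define a unitary operator, which also depends on $\eps$, by
$$U_zg(x')=\eps^{-d/2}\,e^{i\xi\cdot(x'-x)/h}\,g\Big(\frac{x'-x}{\eps}\Big).$$
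If $z\ne z'$, then $\langle U_zg,U_{z'}g'\rangle\to0$ as $\eps\to0$. It suffices to check this for test functions. For $x\ne x'$ the supports become disjoint, and for $x=x'$ the Riemann--Lebesgue lemma applies. Hence, for a finitely supported family $\mathbf g=(g_z)$ in $L^2(\R^d)$, the sum $\mathbf{Ug}=\sum_zU_zg_z$ satisfies
\begin{equation}\label{iso}
\|\mathbf{Ug}\|^2\to\|\mathbf g\|^2:=\sum_z\|g_z\|^2 .
\end{equation}

\begin{lemma}\label{weak}
If $z\sim w$ and $g,\phi\in C_c^\infty(\R^d)$, then $\langle T_\eps U_w\phi,U_zg\rangle\to\langle M_{zw}\phi,g\rangle$.
\end{lemma}
\textbf{Proof.} Put $K_\eps(Y)=K(X+\eps Y)$ and $\Phi=\bar g\otimes\phi$. The scalar product on the left equals
$$I_\eps(\Phi)=\eps^{-1}\int K_\eps(Y)\,e^{-i\zeta\cdot Y/\eps}\,\Phi(Y)\,dY .$$
With $\partial=|\zeta|^{-2}\zeta\cdot\nabla$, integration by parts gives
\begin{equation}\label{parts}
I_\eps(\Phi)=-i\int e^{-i\zeta\cdot Y/\eps}\,\Phi\;d(\partial K_\eps)-i\eps I_\eps(\partial\Phi).
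\end{equation}
Let $\Sigma_\eps=\{Y:\psi(X+\eps Y)=0\}$. By \eqref{density}, the measure $\partial K_\eps-j|\zeta|^{-1}\HH|_{\Sigma_\eps}$ tends to zero in variation on bounded sets. In particular, the integral in \eqref{parts} is bounded. Trivially $\eps I_\eps(\partial^2\Phi)=O(1)$, so \eqref{parts} applied to $\partial\Phi$ gives $I_\eps(\partial\Phi)=O(1)$. The last term of \eqref{parts} is thus negligible.

On bounded parts of $\Sigma_\eps$, Taylor's formula gives $-\zeta\cdot Y/\eps=q(Y)+o(1)$ uniformly. Finally, $|\zeta|^{-1}\HH|_{\Sigma_\eps}$ converges vaguely to $\delta(\zeta\cdot Y)$. \qed

Let $\mu$ be the measure on $\R^d\times(\R^d\setminus\{0\})$ defined by the right side of \eqref{e}, with $J$ in place of $J_*$. By Lemma \ref{graph}(i),
\begin{equation}\label{split}
\mu=e\,dw+\mu_s,\qquad \mu_s\ \text{ singular with respect to Lebesgue measure.}
\end{equation}

\begin{lemma}\label{energy}
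Let $\phi\in C_c^\infty(\R^d)$ be real, $\|\phi\|=1$, and $e_\eps(w)=\|T_\eps U_w\phi\|^2$. Then $e_\eps\,dw\to\mu$ vaguely on $\R^d\times(\R^d\setminus\{0\})$, and
\begin{equation}\label{tight}
\lim_{R\to\infty}\limsup_{\eps\to0}\int_{|\eta|>R}e_\eps\,dw=0 .
\end{equation}
\end{lemma}
\textbf{Proof.} Fix $a\in\R^d$ and $c\in C_c(\R^d)$, $c\ge0$. Put $\phi_y(y')=\eps^{-d/2}\phi((y'-y)/\eps)$, and let $\Delta$ denote the increment under $y'\mapsto y'+ha$. Plancherel's theorem in $\eta$ gives
$$\int c(y)\,|e^{ia\cdot\eta}-1|^2e_\eps(w)\,dw=\frac{(2\pi)^d}{h}\iiint c(y)\,\big|\Delta\big(K(x,y')\phi_y(y')\big)\big|^2\,dy'\,dx\,dy .$$
Write the increment as $(\Delta K)\,\phi_y(y'+ha)+K\,\Delta\phi_y$. We have $\|\Delta K\|_1=O(h)$ and $\|\Delta\phi_y\|_{L^2(dy)}=O(\eps)$, so the cross term contributes $O(\eps)$. By \eqref{cov}, the right side tends to
$$(2\pi)^d\int_Jc(y)[K]^2|\nu_y\cdot a|\,d\HH+(2\pi)^d\,\|a\cdot\nabla\phi\|^2\iint c(y)K^2\,dx\,dy .$$
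Since $\int_\R|e^{i\theta s}-1|^2\theta^{-2}d\theta=2\pi|s|$, the first term equals $\int c(y)|e^{ia\cdot\eta}-1|^2d\mu$. The second is a non-negative quadratic form in $a$.

As $K$ and $\phi$ are real, the $\eta$-marginals of $c\,e_\eps\,dw$ are symmetric. We regard them as L\'evy measures. We have just shown that their characteristic exponents converge. The limit has a Gaussian part, and its L\'evy measure is the $\eta$-marginal of $c\,\mu$.

When infinitely divisible laws converge, their L\'evy measures converge on bounded continuous functions vanishing near zero \cite[Theorem 8.7]{Sato}. So $\int c(y)b(\eta)e_\eps\,dw\to\int c(y)b(\eta)\,d\mu$ for every such $b$. Vague convergence follows by the Stone--Weierstrass theorem. For small $\eps$, the function $e_\eps$ vanishes unless $y\in\Omega$. Taking $c=1$ on $\Omega$ gives \eqref{tight}. \qed

Fix a countable set $\mathcal D$ of real test functions of unit norm whose span is dense in $L^2(\R^d)$. On a component, let $\mathbf M=(M_{zw})$ be the block operator in $\bigoplus_zL^2(\R^d)$. Let $\mathcal F$ be the space of finitely supported families with entries in the span of $\mathcal D$.

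By Lemma \ref{graph}(iii), $\mathbf M$ is unitarily equivalent to $A\otimes1$, and $\|\mathbf M(g\delta_w)\|^2=e(w)\|g\|^2$. By Lemma \ref{sa}, it is therefore essentially self-adjoint on $\mathcal F$. Its spectral measure at $\phi\delta_w$ is $\sigma_w$, for every unit vector $\phi$.

\begin{lemma}\label{strong}
Every sequence $\eps\to0$ has a subsequence along which, on the component of almost every vertex,
$$\limsup\|T_\eps\mathbf{Uf}-\mathbf{Ug}\|\le\|\mathbf{Mf}-\mathbf g\|$$
for all $\mathbf f\in\mathcal F$ and all finitely supported $\mathbf g$.
\end{lemma}
\textbf{Proof.} Let $\phi\in\mathcal D$, and let $\mathbf g$ consist of test functions placed at finitely many neighbours of $w$. Expanding the square and using Lemma \ref{weak} and \eqref{iso}, we get
\begin{equation}\label{bessel}
\|T_\eps U_w\phi-\mathbf{Ug}\|^2=e_\eps(w)-e(w)+\|\mathbf M(\phi\delta_w)-\mathbf g\|^2+o(1).
\end{equation}
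The last norm can be made arbitrarily small. Thus $\liminf e_\eps\ge e$ almost everywhere.

Let $C\subset Z$ be compact, with $\mu_s(C)=0$. Dominated convergence gives $\int_C(e-e_\eps)_+\to0$. Lemma \ref{energy} and \eqref{split} give $\limsup\int_Ce_\eps\le\int_Ce$. Hence $e_\eps\to e$ in $L^1(C)$. Countably many such sets cover almost all of $Z$. Along a diagonal subsequence, $e_\eps(w)\to e(w)$ for all $\phi\in\mathcal D$ and all $w$ outside a null set. We discard the components that meet this set.

On the remaining components, \eqref{bessel} is the assertion for $\mathbf f=\phi\delta_w$ and for families $\mathbf g$ arbitrarily close to $\mathbf{Mf}$. The general case follows by linearity, the triangle inequality and \eqref{iso}. \qed

\subsection{The Weyl law}

\textbf{Proof of Theorem \ref{main}.} Take a subsequence and a component as in Lemma \ref{strong}. Fix a vertex $w$ in it, $\phi\in\mathcal D$, a non-real $\beta$, and $\delta>0$. By essential self-adjointness, some $\mathbf f\in\mathcal F$ satisfies $\|(\mathbf M-\beta)\mathbf f-\phi\delta_w\|<\delta$. Lemma \ref{strong} with $\mathbf g=\beta\mathbf f+\phi\delta_w$ yields
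$$\limsup\|(T_\eps-\beta)^{-1}U_w\phi-\mathbf{Uf}\|\le\delta/|\operatorname{Im}\beta| .$$
The same bound holds for $\|(\mathbf M-\beta)^{-1}\phi\delta_w-\mathbf f\|$. Since $\delta$ is arbitrary,
$$\langle(T_\eps-\beta)^{-1}U_w\phi,U_w\phi\rangle\to\int(s-\beta)^{-1}d\sigma_w(s).$$
So the spectral measure $\sigma_{w,\eps}$ of $T_\eps$ at $U_w\phi$ converges weakly to $\sigma_w$, for almost every $w$.

Plancherel's theorem gives $\int_{\R^{2d}}|\langle g,U_w\phi\rangle|^2dw=(2\pi h)^d\|g\|^2$. We apply this to the eigenfunctions of $T_\eps$. For a bounded continuous $F\ge0$ vanishing near zero, and small $\eps$, it gives
$$(2\pi h)^d\operatorname{tr}F(T_\eps)=\int_Z\int F\,d\sigma_{w,\eps}\,dw .$$
The inner integral is at most $C\min(1,e_\eps(w))$. Use bounded convergence on $\{|\eta|\le R\}$ and \eqref{tight} on its complement. The right side then tends to $\int_Z\int F\,d\sigma_w\,dw$, which is finite because $\int_Z\min(1,e)\,dw<\infty$. The limit does not depend on the subsequence, so the convergence holds as $\eps\to0$.

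By \eqref{hom} and polar coordinates,
$$\int_Z\sigma_w\{s:\pm s>r\}\,dw=(2\pi)^dc_\pm(K)\,r^{-p},\qquad r>0 .$$
Hence $c_\pm(K)$ are finite. The right side is continuous in $r$, so we may approximate ${\rm I}\{\pm s>1\}$ from both sides by functions $F$ as above. This gives $h^dN_\pm(\eps^{d+1},K)\to c_\pm(K)$. Since $h^d=(\eps^{d+1})^p$, we have proved \eqref{law}.

The measure $\sigma_w$ has mean zero and variance $e(w)$. It charges both open half-lines if $e(w)>0$, and neither otherwise. Together with \eqref{e}, this proves the positivity criterion.

Finally, $p<2$, so
$$\int|s|^pd\sigma_w\le e(w)^{p/2}\le\sum_z|A(z,w)|^p,$$
with equalities on components having at most one edge. By homogeneity, $c_++c_-$ is then at most $(2\pi)^{-d}\int_Z\#\{z:|A(z,w)|>1\}\,dw$. By \eqref{area} and \eqref{norm}, this equals the right side of \eqref{bound}. \qed

\begin{example}
The two limits can differ. Take the indicator that two points of $S^2$ are at distance less than $2\pi/3$. Lambert's equal-area projection turns it into an admissible kernel with $d=2$. By the Funk--Hecke formula and the asymptotics of the Legendre polynomials, its eigenvalues are
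$$C\,l^{-3/2}\Big(\sin\big(\tfrac{2\pi l}3+\tfrac\pi{12}\big)+o(1)\Big),$$
with multiplicity $2l+1$. Hence
$$\frac{c_+}{c_-}=\frac{\sin^{4/3}(\pi/12)+\sin^{4/3}(\pi/4)}{\sin^{4/3}(5\pi/12)}<1 .$$
\end{example}

The jump set of every function of bounded variation is covered, up to a null set, by $C^1$ hypersurfaces. One might therefore hope to drop the second order assumption. The next theorem shows that no weaker modulus of continuity of the normal is enough.

\begin{theorem}\label{sharp}
Let $d\ge2$, and let $\omega$ be a concave modulus of continuity with $\omega(r)/r\to\infty$ as $r\to0$. There is a symmetric, compactly supported indicator kernel $K\in BV(\R^{2d})$, whose jump set lies on finitely many $C^{1,\omega}$ hypersurfaces, such that
$$0=\liminf_{\lambda\downarrow0}\lambda^pN_\pm(\lambda,K)<\limsup_{\lambda\downarrow0}\lambda^pN_\pm(\lambda,K).$$
\end{theorem}
The construction is carried out in the Appendix.

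\section{Approximate Bahadur efficiency}

Let $\|\cdot\|$ be any norm on $\R^d$, with unit ball $B$. Let $\varkappa$ be the Gauss curvature of $\partial B$, which exists almost everywhere with respect to the surface measure $dS$. The measure $\varkappa^{1/(d+1)}dS$ is the affine surface area measure of $B$. Fix $t>0$ and put $k(x,y)={\rm I}\{\|x-y\|<t\}$. Denote by $\mathcal T$ and $\mathcal Q$ the operators on $L^2(f\,dx)$ with kernels $k$ and $\Xi_t$.

\subsection{Distance kernels}

The following lemma allows rough densities and unbounded supports.

\begin{lemma}\label{approx}
Let $g_m,g_m'$ be measurable and bounded by $C(1+|x|)^{-d/2}$, uniformly in $m$. If $g_m\to0$ almost everywhere, then
$$\sup_{\lambda>0}\lambda^pN\big(\lambda,\,g_m(x)k(x,y)g_m'(y)\big)\to0 .$$
\end{lemma}
\textbf{Proof.} First restrict $k$ to a product $I\times I'$ of unit lattice cubes. Let $P_l$ average over the dyadic subcubes of $I$ of side $2^{-l}$, and let $P_{-1}=0$. The function $k(\cdot,y)$ is non-constant on $O(2^{l(d-1)})$ of these subcubes, so $\|(1-P_l)k\|_{HS}^2\le C2^{-l}$.

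For a bounded $g$ on $I$ we have $\|gP_l\|_{HS}=2^{ld/2}\|g\|_2$. So the trace norm of
$$gP_lk=\sum_{i=0}^{l}gP_i\,(P_i-P_{i-1})k$$
is at most $C2^{l(d-1)/2}\|g\|_2$. It follows that
$$N(\lambda,gk)\le C2^{l(d-1)/2}\|g\|_2\,\lambda^{-1}+C2^{-l}\|g\|_\infty^2\,\lambda^{-2}.$$
The left side vanishes unless $\lambda<\|g\|_2$. In that case we can choose $l\ge0$ with $2^{l(d+1)/2}$ comparable to $\|g\|_\infty^2/(\lambda\|g\|_2)$. This gives
$$\lambda^pN(\lambda,gkg')\le C\,\|g\|_{L^2(I)}^{2/(d+1)}\,\|g\|_{L^\infty(I)}^{(2d-2)/(d+1)}\,\|g'\|_{L^\infty(I')}^p .$$

Only boundedly many offsets between $I$ and $I'$ carry non-zero blocks. Blocks with the same offset form an orthogonal sum, so their counting functions add. For $g_m,g_m'$, the bound for each block tends to zero and is at most $C(1+\operatorname{dist}(0,I))^{-dp}$. This is summable over $I$ because $p>1$. Dominated convergence and \eqref{weyl} finish the proof. \qed

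For $x,a\in\R^d$, let $L_{x,a}$ be the Jacobi matrix on $\ell^2(\Z)$ with zero diagonal and
$$L_{x,a}(i,i+1)=L_{x,a}(i+1,i)=\sqrt{f(x+ia)\,f(x+(i+1)a)} .$$
With $|L|=(L^2)^{1/2}$, put $\Phi_f(a)=\int_{\R^d}\langle|L_{x,a}|^p\delta_0,\delta_0\rangle\,dx$.

\begin{theorem}\label{dist}
Let $d\ge2$ and $f(x)\le C(1+|x|)^{-d}$. For every norm and every $t>0$,
$$\lim_{\lambda\downarrow0}\lambda^pN_\pm(\lambda,\mathcal T)=c(f,t):=\frac{t^{d(d-1)/(d+1)}}{2d(2\pi)^p}\int_{\partial B}\Phi_f(tb)\,\varkappa(b)^{1/(d+1)}\,dS(b).$$
If $f$ is also even, then $\lim_{\lambda\downarrow0}\lambda^pN_\pm(\lambda,\mathcal Q)=2^{p-1}c(f,t)$.
\end{theorem}
\textbf{Proof.} The normalization of $f$ plays no role. Suppose first that $g=\sqrt f\in C_c^\infty$. Then $\mathcal T$ has the same non-zero eigenvalues as the admissible kernel $g(x)k(x,y)g(y)$.

On an edge of its graph, $\xi=\eta$ is normal to $t\,\partial B$ at $x-y$. For almost every $\xi$, the supporting hyperplanes of $B$ orthogonal to $\xi$ touch it only at two points $\pm b$. If these are not curved points of the cover, the vertex $(x,\xi)$ is isolated. Otherwise its possible neighbours are $(x\pm tb,\xi)$. Here $|\operatorname{rot}\psi|=|\xi|^{d+1}\varkappa(b)t^{1-d}$, so \eqref{norm} gives
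$$|A(z,w)|=(2\pi t)^{(d-1)/2}\,\varkappa(b)^{-1/2}\,|\xi|^{-(d+1)/2}\,g(x)g(y).$$
The components are paths. The phases of $A$ can therefore be removed by a diagonal conjugation, and $\sigma_z$ is symmetric. For $|\xi|=1$, it is the spectral measure of $(2\pi t)^{(d-1)/2}\varkappa(b)^{-1/2}L_{x,tb}$ at $\delta_0$. Insert this in \eqref{law} and change variables by the Gauss map, $d\xi=\varkappa\,dS(b)$. This proves the first formula.

Let $f$ be even. The operator $\mathcal Q$ vanishes on even functions. On odd functions it is equivalent to the admissible kernel $2g(x)\Xi_t(x,y)g(y)$ restricted to $\{x_1>0,\ y_1>0\}$. The new jumps on $\{x_1y_1=0\}$ have $\varrho=0$. The graph of this kernel is the quotient of the previous graph by $z\mapsto-z$, with doubled weights. The quotient map is injective on each path, since $\xi$ is constant along it. So the integrand in \eqref{law} is multiplied by $2^p$, and the domain of integration is halved.

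For a general $f$, choose non-negative $g_m\in C_c^\infty$ with $g_m\le C'(1+|x|)^{-d/2}$ and $g_m\to g$ almost everywhere. Take them even if $f$ is even. Lemma \ref{approx} applies to both terms of
$$gkg-g_mkg_m=(g-g_m)kg+g_mk(g-g_m),$$
to the second after transposition. The corresponding difference for $\Xi_t$ is this operator multiplied by $1-R$, where $R$ is the reflection $x\mapsto-x$.

For each $a$ and almost every $x$, the Jacobi matrices converge strongly and are uniformly bounded. Moreover, for bounded $a$,
$$\langle|L|^p\delta_0,\delta_0\rangle\le\|L\delta_0\|^p\le C(1+|x|)^{-dp}.$$
Thus $c(g_m^2,t)\to c(f,t)$, and \eqref{weyl} carries both formulas to the limit. \qed

If $f>0$ everywhere, as for the normal law, then $\Phi_f>0$. In this case $c(f,t)>0$ exactly when $B$ has positive affine surface area. This holds for the $\ell_q$ norms with $1<q<\infty$, and fails for $q=1$ and $q=\infty$.

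\begin{example}
Let $f$ be uniform on a convex body $D$, and let $m=m(x,a)$ be the number of points of $x+\Z a$ in $D$. The non-zero block of $L_{x,a}$ is $|D|^{-1}$ times the adjacency matrix of a path with $m$ vertices. Therefore
$$\Phi_f(a)=|D|^{-p}\int_D\frac1m\sum_{i=1}^m\Big|2\cos\frac{\pi i}{m+1}\Big|^p\,dx .$$
\end{example}

\subsection{The symmetry test}

Let $f$ be even, fix $t$, and suppose that $\mathcal Q\ne0$. Under $H_0$, the statistic $nK_n^*(t)$ converges in law to $\sum_i\lambda_i(W_i^2-1)$. Here $\lambda_i$ are the eigenvalues of $\mathcal Q$ and $W_i$ are independent standard normal variables \cite[Corollary 4.4.2]{KB}. The logarithm of the probability that this sum exceeds $u$ in modulus is asymptotic to $-u/(2\|\mathcal Q\|)$, see \cite{Zol} and \cite[Section 3]{BMNO}.

Consider the alternatives $f(1+\vartheta s)$, with a bounded odd score $s$. Under them, $K_n^*(t)\to\vartheta^2\langle\mathcal Qs,s\rangle$ in probability. The approximate Bahadur slope of $\sqrt{n|K_n^*(t)|}$ is therefore $\vartheta^2|\langle\mathcal Qs,s\rangle|/\|\mathcal Q\|$. Dividing by $\vartheta^2$ times the Fisher information gives the local approximate efficiency
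$$\operatorname{eff}(s)=\frac{|\langle\mathcal Qs,s\rangle|}{\|\mathcal Q\|\,\langle s,s\rangle}.$$
Such efficiencies are usually tabulated for a few alternatives. Theorem \ref{dist} counts all the directions in which a given level is reached.

\begin{theorem}
Let $d\ge2$, let $f\le C(1+|x|)^{-d}$ be even, and let $\mathcal Q\ne0$. Let $D(\delta)$ be the largest dimension of a space of bounded odd scores in $L^2(f\,dx)$ whose non-zero elements all satisfy $\operatorname{eff}(s)>\delta$. Then
$$\lim_{\delta\downarrow0}\delta^{p}D(\delta)=2^{p-1}\,\|\mathcal Q\|^{-p}\,c(f,t).$$
\end{theorem}
\textbf{Proof.} On such a space the form $\langle\mathcal Qs,s\rangle$ vanishes only at zero, so it has a constant sign. The min-max principle gives $D(\delta)\le\max_\pm N_\pm(\delta\|\mathcal Q\|,\mathcal Q)$. Equality holds, because eigenfunctions with non-zero eigenvalues are bounded and odd. It remains to apply Theorem \ref{dist}. \qed

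\section{Conclusion}

For $d\ge2$, we obtained a Weyl law for bounded, compactly supported symmetric kernels of bounded variation whose jumps lie on countably many $C^{1,1}$ hypersurfaces. We also showed that the Lipschitz modulus of the normal cannot be weakened. For the distance kernels behind the symmetry test of \cite{BMNO}, the constant is explicit for every norm and every density with the stated decay.

The law has no remainder estimate and says nothing about the largest eigenvalue. When the rotational curvature vanishes almost everywhere, as for polyhedral norms, it gives only $N_\pm(\lambda)=o(\lambda^{-p})$. The efficiency statement concerns a fixed $t$, and not the supremum over $t$.

\section*{Appendix}

\textbf{Proof of Theorem \ref{sharp}.} Let $\chi$ be the $1$-periodic indicator of $(0,1/2)$. Let $\gamma_0$ be a $1$-periodic function with $\gamma_0'(u)=\operatorname{dist}(u,\Z)-1/4$. For a $1$-periodic $\gamma\in C^1$, put
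$$K_\gamma(x,y)=\chi\Big(x_1-y_1-\gamma(x_2-y_2)-\sum_{i=3}^d\gamma_0(x_i-y_i)\Big),\qquad x,y\in(0,1)^d .$$
After the symmetrization of Section 2.1, it suffices to find $\gamma\in C^{1,\omega}$ for which $\lambda^pN(\lambda,K_\gamma)$ has lower limit zero and a positive upper limit. We shall use the inequality
\begin{equation}\label{chi}
\int_0^1|\chi(x_1-a)-\chi(x_1-a')|^2dx_1\le2|a-a'| .
\end{equation}

Let $\mathcal G$ be the class of $1$-periodic $\gamma\in C^1$ such that $\gamma'$ is piecewise linear and uniformly distributed on $[-1/4,1/4]$. It contains $\gamma_0$. Let $r_I$ be the reciprocal slope of $\gamma'$ on an interval of linearity $I$ within one period. We call $\gamma$ {\it generic} if $r_{I_1}+r_{I_3}=r_{I_2}+r_{I_4}$ holds only when $(I_1,I_3)$ is a permutation of $(I_2,I_4)$.

\medskip
{\it Step 1. There is $c_0=c_0(d)>0$ such that $\lim\lambda^pN(\lambda,K_\gamma)\ge c_0$ for every generic $\gamma\in\mathcal G$.}

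Theorem \ref{main} applies, and the faces of the cubes have $\varrho=0$. Let $|\xi_i|<|\xi_1|/4$ for all $i\ge2$, and put $s=-\xi_2/\xi_1$. For almost every such $(x,\xi)$, the neighbours are the vertices $(x-u\bmod\Z^d,\ \xi)$. Here $u$ runs over the points of the periodic jump surface at which $\xi$ is normal.

Each $I$ with $s\in\gamma'(I)$ supplies $2^{d-1}$ such points. Their second coordinate $u_I(s)$ is an affine function of $s$ with slope $r_I$. By \eqref{norm}, each of these edges has
$$|A|^2=(2\pi)^{d-1}|\xi_1|^{-d-1}|r_I| .$$
The sum of the $|r_I|$ is the density of $\gamma'$ at $s$, which equals $2$. So $e=2^d(2\pi)^{d-1}|\xi_1|^{-d-1}$ does not depend on $\gamma$.

A closed walk of length four requires $u_{I_1}(s)-u_{I_2}(s)+u_{I_3}(s)-u_{I_4}(s)\in\Z$. For almost every $s$, genericity forces the four intervals to pair off. Hence the fourth moment of $\sigma_z$ is at most $2\cdot4^{d-1}e^2$. By H\"older's inequality, its absolute moment of order $p$ is at least $c(d)\,e^{p/2}$. The graph is bipartite, so $\sigma_z$ is symmetric. Now \eqref{law} gives the claim.

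\medskip
{\it Step 2. Given $\gamma\in\mathcal G$ and $\delta>0$, there are a generic $\tilde\gamma\in\mathcal G$ and $\lambda<\delta$ such that $\|\tilde\gamma-\gamma\|_{C^{1,\omega}}<\delta$ and $\lambda^pN(\lambda,K_{\tilde\gamma})<\delta$.}

In this step, constants depend only on $\gamma$ and $d$. Divide each interval of linearity into $m$ equal {\it blocks}. Divide each block into an odd number $l\ge5$ of {\it laps}, with lengths between half and twice their average. On successive laps, let $\tilde\gamma'$ run linearly back and forth between the two end values of $\gamma'$ on the block.

Then $\tilde\gamma'$ is continuous, and on each block it has the same distribution as $\gamma'$. We may thus take $\tilde\gamma=\gamma$ at the ends of all blocks, and $\tilde\gamma\in\mathcal G$. Since $l\ge5$, any four lap lengths can be varied independently. Almost every choice of the lengths is therefore generic.

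The function $\tilde\gamma'-\gamma'$ is bounded by $C/m$ and has Lipschitz constant at most $Cl$. By the assumption on $\omega$,
$$\sup_{r>0}\frac{\min(1/m,\ lr)}{\omega(r)}\to0\qquad\text{as }m\to\infty\text{ with }l\text{ fixed}.$$
Hence $\|\tilde\gamma-\gamma\|_{C^{1,\omega}}\to0$ in the same regime.

We now approximate $K_{\tilde\gamma}$ by a kernel of low rank, in the manner of wedgelets \cite{Don}. Put $h=1/(lm^2)$, and let $\bar\gamma$ interpolate $\gamma$ linearly between the ends of the blocks. The mean of $\tilde\gamma'$ on each lap is the slope of $\bar\gamma$. So $\tilde\gamma=\bar\gamma$ at the ends of the laps, and $|\tilde\gamma-\bar\gamma|\le Ch$. Similarly, let $\bar\gamma_0$ interpolate $\gamma_0$ with a step comparable to $\sqrt h$, so that $|\gamma_0-\bar\gamma_0|\le Ch$. The derivatives $\bar\gamma'$ and $\bar\gamma_0'$ take at most $Cm$ and $Ch^{-1/2}$ values, respectively. Each has variation at most $C$ over a period.

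Partition the range of $x'=(x_2,\dots,x_d)$ into cubes of side comparable to $\sqrt h$. For each $y$, modify the argument of $\chi$ in three ways.
\begin{itemize}
\item[(a)] Replace $\tilde\gamma$ and $\gamma_0$ by $\bar\gamma$ and $\bar\gamma_0$.
\item[(b)] On each cube, replace the result by its tangent affine function of $x'$ at the centre. This exists for almost every $y$.
\item[(c)] Round the constant term, modulo $1$, to a multiple of $h$.
\end{itemize}
Each operation changes the argument by at most $Ch$ in $L^1(dx'dy)$. For (b), this follows from
$$\int_0^1|\bar\gamma(u+a)-\bar\gamma(u)-a\bar\gamma'(u)|\,du\le a^2\operatorname{Var}\bar\gamma'$$
and the same bound for $\bar\gamma_0$. By \eqref{chi}, the new kernel $K'$ satisfies $\|K_{\tilde\gamma}-K'\|_{HS}^2\le Ch$.

On each cube, $K'(\cdot,y)$ is determined by a slope vector and a constant. Counting cubes, slopes and constants, we find
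$$\operatorname{rank}K'\le C\,h^{-(d-1)/2}\cdot mh^{-(d-2)/2}\cdot h^{-1}=C\,l^{-1/2}h^{-d}.$$
Take $\lambda^2=l^{1/2}h^{d+1}$. By \eqref{weyl}, $N(\lambda,K_{\tilde\gamma})\le Cl^{-1/2}h^{-d}$, and so
$$\lambda^pN(\lambda,K_{\tilde\gamma})\le C\,l^{-1/(2d+2)}.$$
Choosing first $l$ and then $m$ large proves the claim.

\medskip
{\it Step 3.} Start from $\gamma_0$ and apply Steps 2 and 1 in turn. We obtain generic functions $\gamma_i$ and numbers $\lambda_i,\lambda_i'<1/i$ with
$$\lambda_i^pN(\lambda_i,K_{\gamma_i})<1/i,\qquad(\lambda_i')^pN(\lambda_i',K_{\gamma_i})>c_0/2 .$$
Choose the successive values of $\delta$ so small that $\gamma_i$ converges in $C^{1,\omega}$ to some $\gamma$, and
$$\|K_\gamma-K_{\gamma_i}\|_{HS}\le\tfrac12\min(\lambda_i,\lambda_i')\qquad\text{for all }i\ge1 .$$
This is possible by \eqref{chi}. Then \eqref{weyl} gives
$$N(2\lambda_i,K_\gamma)\le N(\lambda_i,K_{\gamma_i}),\qquad N(\lambda_i'/2,K_\gamma)\ge N(\lambda_i',K_{\gamma_i}).$$
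Thus $\lambda^pN(\lambda,K_\gamma)$ has lower limit zero and upper limit at least $2^{-p-1}c_0$. The jump set of the symmetrized kernel lies on finitely many hyperplanes and graphs of $C^{1,\omega}$ functions. \qed

\end{document}
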